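# Big-stepped probabilities and finite belief spaces in partially observable possibilistic Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under partial observability, possibilistic planning has finitely many belief states, which makes unbounded horizons manageable. It also suffers from the drowning effect, which lexicographic refinements remove. This article determines when drowning can be removed while beliefs stay finite. We consider complete, transitive criteria that satisfy Pareto efficiency, the sure-thing principle and a stationary independence axiom. Such a criterion has finitely many beliefs in every problem with binary utilities if and only if it is represented on events by big-stepped probabilities and its ordering of scenarios is recognized by a finite automaton. If it is not big-stepped, it is undecidable whether a given first action is the only optimal one at some horizon. This applies to leximax(leximin) and leximin(leximax).

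We then construct refinements of the optimistic and pessimistic utilities, on any finite scale, that are expected utilities at every finite horizon and have at most $(nr)^n$ beliefs for $n$ states and $r$ disturbances. Their optimal decision rules are eventually periodic in the horizon. Over an infinite horizon, when a trajectory is valued by its best state (optimistic case) or its worst state (pessimistic case), they admit optimal finite-memory policies. Policy iteration finds one in time polynomial in the size of the problem and the number of beliefs.

*Keywords:* Possibilistic Markov decision processes; Partial observability; Drowning effect; Big-stepped probabilities; Undecidability

## 1. Introduction

Artificial Intelligence studies decision making under uncertainty through two families of models. Expected utility (EU) [1] and its sequential form, Markov decision processes (MDPs) [2], are decisive but require numbers. Qualitative models require only an ordinal scale, and the best known rely on the optimistic and pessimistic possibilistic utilities [3,4]. The contrast is sharpest for partially observable MDPs (POMDPs). A probabilistic POMDP generally has infinitely many belief states, and planning over an unbounded horizon is undecidable [5,6]. A possibilistic POMDP has finitely many and reduces to a finite MDP [7,8].

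The weakness of possibilistic utilities is the *drowning effect*: they may be indifferent between a policy and another that dominates it. Fargier and Sabbadin [9] removed it in one-step problems by lexicographic comparisons, which they related to big-stepped probabilities [10,11]. Ben Amor, El Khalfi, Fargier and Sabbadin extended these comparisons to decision trees and finite-horizon MDPs [12], and then to stationary MDPs [13], under full observability. Weng [14] refined binary possibilistic utility. Under partial observability, Bonet and Pearl [15] work with orders of magnitude, which are unbounded integers, and Brenguier et al. [16] study undominated strategies without ranking them.

The aim of [9,12,13] is a criterion that is as decisive as EU and still qualitative. Finiteness of the belief space gives a precise test of the second requirement. We apply this test to complete criteria that satisfy Pareto efficiency, the sure-thing principle and a stationary independence axiom, and obtain three results.

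- **A characterization.** For binary utilities, beliefs are always finite if and only if the criterion is big-stepped on whole scenarios and a finite automaton can compare two scenarios (Theorem 1). No numerical representation is assumed. Big-stepped probabilities, used so far as one way to refine qualitative utilities, turn out to be necessary.
- **An impossibility.** For every such criterion that is not big-stepped, planning over an unbounded horizon is undecidable (Theorem 2). The criteria of [12] are of this kind.
- **A construction.** The optimistic and pessimistic utilities have EU refinements that pass the test. Backward induction for them is eventually periodic (Theorem 7). Infinite-horizon POMDPs can be solved exactly in single exponential time, for an optimist who values the best state visited or a pessimist who values the worst (Theorem 8).

Several tools are adapted from other areas. Keeping one best run per state recalls the determinization of Muller and Schupp [17]. Automata for sums with geometric weights appear in [18,19]. The bound on policy iteration follows the action elimination argument of [20,21], and the impossibility uses von Neumann's way of making a coin fair [22].

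Section 2 gives the model and the axioms. Section 3 states the characterization and the impossibility. Section 4 defines the new refinements, and Section 5 gives their algorithms. Proofs are in the Appendix.

## 2. Background and problem statement

### 2.1. Possibilistic POMDPs

Let $L=\{0=\alpha_0<\dots<\alpha_k=1\}$ be a finite scale, with order-reversing map $\alpha\mapsto1-\alpha$. Let $\Sigma$ be a set of $r\ge2$ *disturbances*. Each $x\in\Sigma$ has a possibility degree $\pi(x)\in L\setminus\{0\}$, and at least one has degree 1. A *scenario* is a word $w$ over $\Sigma$, with possibility $\pi(w)=\min_i\pi(w_i)$. The empty word $\varepsilon$ has possibility 1.

A POMDP over $\Sigma$ is defined by:

- a set $S$ of $n$ states, an initial state, and a finite set $A$ of actions;
- a transition function $T:S\times A\times\Sigma\to S$;
- a function from $S$ to a finite set $O$ of observations;
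- a utility function $u:S\to L$.

It is a *goal POMDP* if $u$ takes only the values 0 and 1. It is *blind* if $|O|=1$.

The usual model, with normalized distributions $\pi(s'|s,a)$, can be put in this form. Take one disturbance $(\alpha,s')$ of degree $\alpha$ for each $\alpha>0$ and each state $s'$. Let it lead to $s'$ if $\pi(s'|s,a)\ge\alpha$, and to a fixed, totally possible successor otherwise. The qualitative utilities do not depend on the chosen presentation, although their refinements may.

A *policy* $\delta$ chooses each action from the observations received so far. At horizon $h$ it induces an *act* $F:\Sigma^h\to L$, where $F(w)$ is the utility of the final state under $w$. The qualitative utilities are

$$u_{opt}(F)=\max_w\min(\pi(w),F(w)),\qquad u_{pes}(F)=\min_w\max(1-\pi(w),F(w)).\tag{1}$$

An *event* $X\subseteq\Sigma^h$ is identified with the act equal to 1 on $X$ and 0 elsewhere. A scenario $w$ is identified with $\{w\}$.

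### 2.2. The drowning effect and coherent criteria

**Example 1.** Let $\Sigma=\{x,y\}$, where $x$ is a fault of degree 0.3 and $y$ is normal operation, of degree 1. The events $\{yy,xy,yx\}$ and $\{yy\}$ both have optimistic utility 1 and pessimistic utility 0.7, although the first dominates the second.

A *criterion* gives a complete, transitive relation $\succeq$ on the acts of each horizon $h\ge0$. It *refines* a utility if it agrees with all the strict preferences of that utility. Write $xF$ for the act that maps $xw$ to $F(w)$ and all other scenarios to 0, and define $Fx$ likewise with $wx$. A criterion is *coherent* if it satisfies:

- **(A1) Pareto efficiency.** If $F\ge G$ pointwise and $F\ne G$, then $F\succ G$.
- **(A2) Sure-thing principle.** The comparison of two acts does not depend on their common values on the scenarios where they agree.
- **(A3) Stationary independence.** For every $x\in\Sigma$: $F\succeq G\iff xF\succeq xG\iff Fx\succeq Gx$.

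Axiom (A2) and the first equivalence of (A3) express the strict monotonicity of [12], in a setting where an observation may single out any set of scenarios. The second equivalence says that knowing the last disturbance does not affect comparisons about the earlier ones.

The criterion $lmax(lmin)$ of [12] attaches to each scenario the line $(\pi(w_1),\dots,\pi(w_h),F(w))$. It orders lines by leximin and compares multisets of lines by leximax. It is coherent: raising a utility improves a line, common lines cancel, and adding the same entry to two lines preserves their order. The same holds for its pessimistic counterpart $lmin(lmax)$.

### 2.3. Finite belief spaces

A *history* is a sequence $\eta=a_1o_1\dots a_to_t$ of actions and observations. Let $C(\eta)\subseteq\Sigma^t$ be the set of scenarios that produce these observations under these actions. We consider only histories with $C(\eta)\ne\emptyset$.

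For a $j$-step policy $\delta$, let $\eta\delta$ be the following act of horizon $t+j$. On $pq$ with $p\in C(\eta)$, it gives the utility obtained by running $\delta$ under $q$ from the state reached under $p$. Elsewhere it gives 0, a choice that is irrelevant by (A2). The policy $\delta$ is *optimal after* $\eta$ if $\eta\delta\succeq\eta\delta'$ for all $j$-step policies $\delta'$.

A *belief automaton* for a POMDP is a finite deterministic automaton that reads histories, such that histories leading to the same state have the same optimal $j$-step policies for every $j$. A criterion *keeps beliefs finite* if every goal POMDP over $\Sigma$ has a belief automaton. Nothing is assumed about what a belief looks like.

## 3. Finite beliefs and big-stepped probabilities

A coherent criterion is *big-stepped* if, for every $h$ and every $w\in\Sigma^h$,

$$w\succ\{v\in\Sigma^h: v\ne w,\ w\succeq v\}.$$

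Distinct scenarios are then never tied. By (A1) and (A2), $X\succ Y$ exactly when the most likely scenario in the symmetric difference belongs to $X$. Events are therefore ordered by a probability in which each scenario weighs twice as much as the next, which is big-stepped in the sense of [10,11].

A criterion is *regular* if a finite automaton recognizes the pairs $(w,w')$ of equal length with $w\succ w'$, read as words over $\Sigma\times\Sigma$.

**Theorem 1.** *A coherent criterion keeps beliefs finite if and only if it is big-stepped and regular.*

For a fixed criterion, let FIRST be the following problem: given a goal POMDP over $\Sigma$ and an action $a$, is there a horizon $h\ge1$ at which every optimal policy begins with $a$?

**Theorem 2.** *If a coherent criterion is not big-stepped, then FIRST is undecidable, even for blind POMDPs. If it is big-stepped and regular, then FIRST is decidable.*

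A single failure of the big-stepped condition, at any one horizon, produces arbitrarily long sequences of almost fair coin tosses. The error is a constant factor for the whole sequence and does not accumulate.

**Corollary 3.**

1. *Neither $lmax(lmin)$ nor $lmin(lmax)$ keeps beliefs finite, and FIRST is undecidable for both.*
2. *If two disturbances have different degrees, no coherent criterion whose order on scenarios refines the leximin order of their degrees keeps beliefs finite.*

The transformation of [12] takes big steps between degrees, but it leaves the scenarios $xy$ and $yx$ tied. The second part of the corollary shows that breaking such ties is not enough. Leximin counts the occurrences of each degree, and a finite automaton cannot compare two counts.

## 4. Escaping the drowning effect by dated comparisons

An *atom* is a pair $(w,\lambda)$ of a scenario and a level $\lambda\in L\setminus\{0\}$. An act $F$ *attains* it if $F(w)\ge\lambda$. A *ranking* is a strict total order $\rhd$ ("more important than") on the atoms of each length, such that:

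- **(R1)** $(w,\lambda)\rhd(w',\lambda')\iff(xw,\lambda)\rhd(xw',\lambda')\iff(wx,\lambda)\rhd(w'x,\lambda')$.
- **(R2)** The comparison of $(w,\lambda)$ with $(w',\lambda)$ does not depend on $\lambda$. It is written $w\rhd w'$.
- **(R3)** A finite deterministic automaton, the *comparator*, reads $(w,w')$ and ends in a state $c(w,w')$ that determines the comparison of $(w,\lambda)$ with $(w',\lambda')$ for all $\lambda,\lambda'$.

The *decisive atom* of two distinct acts is the most important atom attained by exactly one of them. The criterion of a ranking prefers the act that attains it. A big-stepped regular criterion, restricted to events, is of this form with the single level $\lambda=1$.

We now build rankings that respect (1). Give each disturbance the *grade* $g(x)=\pi(x)$. Give each level $\alpha_i>0$ the grade $\alpha_i$ in the optimistic case and $1-\alpha_{i-1}$ in the pessimistic case. List the disturbances and the nonzero levels together as $z_1,\dots,z_D$ by nondecreasing grade, breaking ties in any fixed way.

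Where leximin counts the occurrences of $x$, we record their dates:

$$N_x(w)=\sum_{i:\,w_i=x}2^{i-1}.$$

The *key* of $(w,\lambda)$ is a vector indexed by $z_1,\dots,z_D$. Its entry is $N_x(w)$ at each disturbance $x$, 1 at the level $\lambda$, and 0 at the other levels. In the *dated order*, the atom with the lexicographically smaller key is the more important. We call the resulting criteria the optimistic and pessimistic *dated criteria*.

**Example 2.** With the disturbances of Example 1,

$$yyy\rhd xyy\rhd yxy\rhd xxy\rhd yyx\rhd xyx\rhd yxx\rhd xxx.$$

Two old faults are considered more plausible than one recent fault. Both scenarios have possibility 0.3, so this agrees with the qualitative information.

**Proposition 4.** *The dated orders are rankings. The dated criteria are coherent, and they refine $u_{opt}$ and $u_{pes}$ respectively. At each finite horizon, each is exactly an EU criterion, for a strictly increasing utility on $L$ and independent disturbances with positive, stage-dependent probabilities.*

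One may ask how far the base 2 can be lowered towards the base 1, which gives counting. For a real $\theta>1$, order scenarios as above with $\theta^{i-1}$ in place of $2^{i-1}$, and break ties by the dated order. Compare events by the first scenario of their symmetric difference. Recall that a *Pisot number* is a real algebraic integer greater than 1 whose other conjugates have modulus less than 1.

**Proposition 5.** *This criterion on events keeps beliefs finite if and only if $\theta\ge2$ or $\theta$ is a Pisot number.*

This combines Theorem 1 with a theorem of Akiyama and Komornik [23] and the classical link between Pisot bases and automata [24].

## 5. Dynamic programming for dated criteria

### 5.1. Beliefs

Fix a ranking and a POMDP with arbitrary utilities in $L$. The *support* of a history $\eta$ is the set of states reached by the scenarios of $C(\eta)$. The *leader* $p_s$ of such a state $s$ is the most important scenario of $C(\eta)$ that reaches it. The *belief* $b(\eta)$ consists of the support and of the comparator states $c(p_s,p_{s'})$ for all $s,s'$ in the support. Let $B$ be the finite set of beliefs that occur.

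**Proposition 6.**

1. *For any ranking, $b(\eta ao)$ is computable from $b(\eta)$, $a$ and $o$. The comparison of $\eta\delta$ with $\eta\delta'$ depends on $\eta$ only through $b(\eta)$.*
2. *For a dated criterion, $|B|\le(nr)^n$. If at most $m$ states share an observation, then $|B|\le|O|(mr)^m$.*
3. *For every big-stepped coherent criterion and every $n\ge2$, some goal POMDP with $O(n)$ states has no belief automaton with fewer than $n!$ states.*

For fixed $\Sigma$, the worst-case number $2^{O(n\log n)}$ of beliefs is thus optimal up to the constant in the exponent. We write $b\cdot ao$ for the updated belief.

### 5.2. Finite horizons

Backward induction defines a $j$-step policy $\delta_j^b$ for each $b\in B$, starting from the empty policy. For each action $a$, form the policy that plays $a$ and then follows $\delta_j^{b\cdot ao}$ on observing $o$. Let $A_{j+1}(b)$ be the set of actions for which this policy is best at $b$. Then $\delta_{j+1}^b$ is the policy of the first such action, in a fixed order on $A$.

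**Theorem 7.** *For the criterion of any ranking, $\delta_j^b$ is optimal after every history with belief $b$, and $A_j(b)$ is the set of optimal first actions. The sequence of maps $A_1,A_2,\dots$ is eventually periodic. A preperiod and a period can be computed from the POMDP and the comparator.*

One finite computation therefore solves the problem for all horizons.

### 5.3. Infinite horizon

A policy now induces an act $F:\Sigma^*\to L$, where $F(w)$ is the utility of the state reached under $w$. We use (1) with $w$ ranging over $\Sigma^*$. Every scenario can be extended by totally possible disturbances. Hence $u_{opt}$ values an infinite trajectory by its best state, and $u_{pes}$ values it by its worst state. The first case includes problems in which the agent stops to collect a terminal utility. The second is the usual treatment of intermediate satisfaction degrees.

Keys are defined for atoms of all lengths, and the lexicographic order on $\mathbb N^D$ is a well-order. Two distinct acts therefore still have a decisive atom, and the dated criteria extend unchanged. A *rule* is a map $\sigma:B\to A$. We write $a\sigma$ for the policy that plays $a$ and then follows $\sigma$.

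**Algorithm 1:** Policy-Iteration-dated.

```
Data:   a possibilistic POMDP
Result: an optimal rule σ
build the set B of reachable beliefs; choose any rule σ'
repeat
    σ ← σ'
    foreach b in B do
        σ'(b) ← an action a for which aσ is best at b,
                 keeping σ(b) if it is such an action
until σ' = σ
return σ
```

**Theorem 8.** *Consider either dated criterion over an infinite horizon.*

1. *It is complete and transitive, satisfies (A1), (A2) and the first equivalence of (A3), and refines the corresponding utility (1).*
2. *Algorithm 1 returns a rule that is optimal after every history, among all policies.*
3. *The rule changes at most $|B||A|$ times, and the running time is polynomial in $|B|$ and the size of the POMDP.*

By Proposition 6, the time is single exponential in general. It is polynomial when a bounded number of states share each observation, and in particular under full observability.

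The restriction on how trajectories are valued cannot simply be dropped.

**Proposition 9.** *Suppose that a pessimistic agent values an infinite trajectory by its best state. There is a blind goal POMDP with four states that has no optimal policy for any criterion that satisfies (A2) and refines this utility.*

## 6. Conclusion

The drowning effect can be removed without losing the finite belief space of possibilistic planning. Under (A1)–(A3), this forces a big-stepped probability on scenarios whose order a finite automaton can recognize. The dated criteria meet these conditions, refine the qualitative utilities, and support exact planning over finite and infinite horizons. The price is that equally possible scenarios must be strictly ordered, in a way that depends on dates. Theorem 1 shows that some such ordering is unavoidable.

Two cases remain open. Theorem 2 does not cover criteria that are big-stepped but not regular. Theorem 8 and Proposition 9 do not cover an optimist who values an infinite trajectory by its worst state.

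## Appendix. Proofs

Lemmas A and B concern a coherent criterion. Throughout, $x_0$ is a fixed disturbance. In the POMDPs we construct, every transition that is not described leads to an absorbing state of utility 0.

**Lemma A.** *If $X_1\cap X_2=\emptyset$, $X_1\succeq Y_1$ and $X_2\succeq Y_2$, then $X_1\cup X_2\succeq Y_1\cup Y_2$.*

*Proof.* This is a standard property of comparative probability [1]. By (A1) we may replace $Y_2$ by $Y_2\setminus Y_1$. Applying (A2) twice gives

$$X_1\cup(X_2\setminus Y_1)\succeq Y_1\cup(X_2\setminus Y_1)=X_2\cup(Y_1\setminus X_2)\succeq Y_2\cup(Y_1\setminus X_2).$$

The set $X_2\cap Y_1$ is disjoint from both ends of this chain. Adding it gives the result. ∎

**Lemma B.** *If the criterion is not big-stepped, there are distinct scenarios $v,w$ of equal length and an integer $K\ge1$ with the following property. For every $m\ge1$ and all $X,Y\subseteq H_m=\{wv,vw\}^m$,*

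$$|X|>K|Y|\ \Longrightarrow\ X\succ Y.$$

*Proof.* Choose $w$ such that $V\succeq w$, where $V=\{v\ne w:w\succeq v\}$. By (A1), $V$ is nonempty. Let $K=|V|$ and let $v$ be a most likely element of $V$. By (A3), comparisons survive the addition of a common prefix or suffix.

Suppose first that $wv\succeq vw$. Replacing one block at a time shows that $(wv)^m\succeq p\succeq(vw)^m$ for every $p\in H_m$. Put $q=(vw)^{m-1}$. Then

$$Vqv\succeq wqv=(wv)^m.$$

On the other hand, for each $v'\in V$,

$$(vw)^m=v(wv)^{m-1}w\succeq vqw\succeq vqv\succeq v'qv.$$

So each element of $H_m$ is at least as likely as each of the $K$ elements of $Vqv$. By Lemma A, every $K$-element subset of $H_m$ is at least as likely as $Vqv$, and hence as any single element of $H_m$. If instead $vw\succ wv$, the same argument with the order of concatenation reversed gives this conclusion.

Now let $|X|>K|Y|$. Choose $|Y|$ disjoint $K$-element subsets of $X$. By Lemma A their union is at least as likely as $Y$. It is a proper subset of $X$, so $X\succ Y$ by (A1). ∎

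**Simulating a probabilistic automaton.** Keep the notation of Lemma B, and take a probabilistic finite automaton with rational transition probabilities. Let $Q$ be a common denominator of these probabilities. Choose $i\ge1$ with $2^i\ge Q$ and a set $W\subseteq H_i$ of $Q$ words, and let $\ell$ be their length. For each state and input letter, divide $W$ among the successor states in proportion to their probabilities.

A blind POMDP simulates the automaton in rounds of $\ell$ steps. The first action of a round is the input letter, and its other actions are ignored. The state records the disturbances of the current round. If they form a word of $W$, that word selects the next state of the automaton.

After $m$ rounds, a set of automaton states that has probability $P$ is reached by exactly $PQ^m$ scenarios. All of them lie in $W^m\subseteq H_{im}$, so Lemma B applies.

### Proof of Theorem 1

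A big-stepped regular criterion is given on events by a ranking. By Proposition 6(1), whose proof below is independent of this one, it keeps beliefs finite. We prove the converse.

**The criterion is big-stepped.** Suppose not. Consider an automaton whose first transition moves to state 1 or state 2, each with probability $1/2$. Afterwards, input $e_1$ sends state 1 to a sink with probability $1/2$ and leaves state 2 unchanged. Input $e_2$ does the same with the roles exchanged.

Simulate this automaton and add two actions, $bet_1$ and $bet_2$, available between rounds. The action $bet_i$ leads to the only state of utility 1 if the automaton is in state $i$ and the disturbance is $x_0$.

After the first round and the inputs $e_1^ie_2^j$, the numbers of scenarios in states 1 and 2 are in the ratio $2^{j-i}$. Suppose one step remains. By Lemma B and (A3), $bet_1$ is the only optimal action if $2^{j-i}>K$, and $bet_2$ is the only one if $2^{i-j}>K$.

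A belief automaton is in the same state after $e_1^i$ and $e_1^{i'}$ for some $i<i'$ with $i'-i$ arbitrarily large. Take $j=\lfloor(i+i')/2\rfloor$. Then $e_1^ie_2^j$ and $e_1^{i'}e_2^j$ lead to the same state but have different optimal actions, a contradiction.

**The criterion is regular.** Consider a blind POMDP whose states are the subsets of $\{1,2\}$ and a goal state. It starts in $\{1,2\}$. For $(x,x')\in\Sigma^2$, the action $(x,x')$ removes 1 from the state unless the disturbance is $x$, and removes 2 unless it is $x'$. The action $bet_i$ leads to the goal if the state contains $i$ and the disturbance is $x_0$.

Suppose the past actions spell $(w,w')$ and one step remains. The two bets give the events $\{wx_0\}$ and $\{w'x_0\}$, and the other actions give $\emptyset$. Hence $w\succ w'$ exactly when $bet_1$ is the only optimal action. A belief automaton, with suitable accepting states, recognizes these pairs. ∎

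### Proof of Theorem 2

The decidable case follows from Theorem 7. For the other case we use the following result [5,6].

> For every fixed $0<\beta<1/2$, no algorithm distinguishes the probabilistic finite automata with rational probabilities that accept some word with probability greater than $1-\beta$ from those that accept every word with probability at most $\beta$.

Take $K$ from Lemma B and put $\beta=1/(4K^2)$. Let $\mathcal A$ be an automaton of one of the two kinds. The empty word can be tested directly, so we consider nonempty words only. Let $\mathcal A'$ be an automaton that accepts every nonempty word with probability $1/(2K)$. Simulate both with the same $Q$, $W$ and $\ell$.

In the initial state, under disturbance $x_0$, action $a$ starts the simulation of $\mathcal A$ and action $a'$ starts that of $\mathcal A'$. The utility is 1 exactly when a round has just ended in an accepting state.

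If $h$ is not of the form $1+m\ell$ with $m\ge1$, all policies give the empty event, so some optimal policy begins with $a'$. Let $h=1+m\ell$. A policy that begins with $a'$ and plays input letters gives an event $x_0Y$ with $|Y|=Q^m/(2K)$. One that begins with $a$ gives $x_0X$ with $|X|=PQ^m$, where $P$ is the acceptance probability of its input word. All other policies give $\emptyset$.

- If $P>1-\beta$ for some word, then $|X|>Q^m/2=K|Y|$. At the corresponding horizon, every optimal policy begins with $a$.
- If $P\le\beta$ for all words, then $K|X|\le Q^m/(4K)<|Y|$. At no horizon does every optimal policy begin with $a$.

An algorithm for FIRST would therefore distinguish the two kinds. ∎

### Proof of Corollary 3

For $x\ne y$, the events $\{xy\}$ and $\{yx\}$ have the same multiset of lines. They are tied, so neither criterion is big-stepped, and Theorems 1 and 2 apply.

For the second part, let $\pi(x)<\pi(y)$. Leximin gives $x^iy^j\succ y^ix^j$ if $i<j$, and the reverse preference if $i>j$. A finite automaton confuses $(x,y)^i$ with $(x,y)^{i'}$ for some $i'\ge i+2$. It then errs on one of their continuations by $(y,x)^{i+1}$. So the criterion is not regular. ∎

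### Proof of Proposition 4

**Ranking.** The key determines the atom, so the dated order is total. We have

$$N_x(pq)=N_x(p)+2^{|p|}N_x(q),\qquad 0\le N_x(p)<2^{|p|}.\tag{2}$$

Adding a common first or last letter therefore applies the same increasing map to corresponding entries of two keys. This gives (R1), and (R2) is immediate.

For (R3), let $c(w,w')$ be "equal" if $w=w'$. Otherwise let it record the first disturbance $z$ of the list with $N_z(w)\ne N_z(w')$, and the sign of the difference. Together with $\lambda$ and $\lambda'$, this determines the first entry at which the keys differ, and its sign.

Reading $(x,x)$ leaves this state unchanged. On reading $(x,x')$ with $x\ne x'$, let $z'$ be the earlier of the two letters in the list. If the state is "equal" or $z'$ is not after $z$, then by (2) the new state is $z'$, with the sign given by the word that received $z'$. Otherwise the state is unchanged.

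**Coherence.** The criterion orders lexicographically the indicator vectors of attained atoms. It is thus complete and transitive and satisfies (A1) and (A2). Axiom (A3) follows from (R1).

**Refinement.** Give $(w,\lambda)$ the grade $\min(\pi(w),g(\lambda))$. This is the grade of the first nonzero entry of its key. An atom of strictly higher grade is therefore more important.

In the optimistic case, $u_{opt}(F)$ is the highest grade of an atom attained by $F$, or 0 if there is none. If $u_{opt}(F)>u_{opt}(G)$, then $F$ attains an atom more important than all those attained by $G$, so $F\succ G$.

In the pessimistic case, $1-u_{pes}(F)$ is the highest grade of an atom missed by $F$, or 0 if there is none. If $u_{pes}(F)>u_{pes}(G)$, then $G$ misses an atom more important than all those missed by $F$, so again $F\succ G$.

**Expected utility.** Fix $h\ge1$ and put $e(z_j)=2^{h(D-j)}$. All entries of a key are less than $2^h$. Reading the key in base $2^h$ gives the integer

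$$E(w,\lambda)=\sum_{i=1}^h2^{i-1}e(w_i)+e(\lambda).$$

Distinct atoms have distinct integers, and the more important atom has the smaller one. Hence the weight $2^{-E}$ of an atom exceeds the total weight of all less important atoms.

Give $x$, at stage $i$, a probability proportional to $2^{-2^{i-1}e(x)}$. Give the level $\alpha$ the utility $\sum_{0<\lambda\le\alpha}2^{-e(\lambda)}$. The expected utility of $F$ is then the total weight of the atoms it attains, multiplied by a positive constant that does not depend on $F$. ∎

### Proof of Proposition 5

The criterion is big-stepped and satisfies (A1)–(A3) on events, which is all that Theorem 1 uses. It remains to decide when it is regular.

Each entry in the difference of two keys is a sum $\sum_id_i\theta^i$ with digits in $\{-1,0,1\}$. Every digit string occurs in the first entry. So the criterion is regular if an automaton can compute the sign of such a sum, and only if an automaton can separate the positive sums from the negative ones. Regular languages are closed under reversal, so we may read the most significant digit first.

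Let $Y$ be the set of these sums and put $\rho=1/(\theta-1)$. Reading $d$ changes the current value $y$ into $\theta y+d$. If $|y|\ge\rho$, the sign is preserved and

$$|\theta y+d|-\rho\ge\theta(|y|-\rho).\tag{3}$$

An automaton thus computes the sign whenever $Y_0=Y\cap(-\rho,\rho)$ is finite. For $\theta\ge2$ we have $Y_0=\{0\}$.

Let $\theta<2$. Every number in $[-\rho,\rho]$ has an expansion $\sum_{i\ge1}d_i\theta^{-i}$, obtained greedily. Given $y<y'$ in $Y_0$, a long prefix of the expansion of $-(y+y')/2$ takes $y$ to a negative value and $y'$ to a positive one. A separating automaton therefore exists only if $Y_0$ is finite.

Next, $Y_0$ is finite exactly when $Y$ has no accumulation point in $\mathbb R$. One direction is clear. For the other, suppose $Y_0$ is finite. The first value outside $[-\rho,\rho]$ then comes from a finite set. By (3), only boundedly many further steps can remain in any given bounded interval.

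Finally, for $1<\theta<2$, the set $Y$ has no accumulation point if and only if $\theta$ is a Pisot number [23]. ∎

### Proof of Proposition 6

**(1)** By (R1), every leader after $\eta ao$ has the form $p_sx$. The state $c(p_sx,p_{s'}x')$ is obtained from $c(p_s,p_{s'})$ by one transition of the comparator. So $b(\eta)$ identifies the new leaders and gives their comparator states.

For $s$ in the support, let $(q_s,\lambda_s)$ be the decisive atom of $\delta$ and $\delta'$ started in $s$, if their acts differ. The atoms that separate $\eta\delta$ from $\eta\delta'$ are the $(pq,\lambda)$ such that $p\in C(\eta)$ reaches a state $s$ from which $(q,\lambda)$ separates $\delta$ and $\delta'$.

For fixed $p$, the most important of them is $(pq_s,\lambda_s)$, by (R1). For fixed $s$, it is $(p_sq_s,\lambda_s)$, by (R1) and (R2). To compare the candidates of $s$ and $s'$, run the comparator on $(q_s,q_{s'})$ from the state $c(p_s,p_{s'})$. This uses $\eta$ only through $b(\eta)$.

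**(2)** List the support in the order of its leaders. For each consecutive pair, record the first disturbance at which their keys differ. In a lexicographically sorted list, two vectors first differ at the earliest position recorded between them. These data thus determine the belief. Since $r\ge2$, their number is at most $\sum_{i=1}^nn^ir^{i-1}\le(nr)^n$. All states of a support have the same observation, which gives the second bound.

**(3)** Choose $n$ distinct scenarios of length $\lceil\log_2n\rceil$ over two disturbances. Their prefix tree, which has $O(n)$ nodes, sends them to states $1,\dots,n$. Add actions that transpose two of these states under disturbance $x_0$, and add $bet_1$ and $bet_2$ as before.

The $n$ scenarios are strictly ordered, and by (A3) appending copies of $x_0$ preserves their order. Consider two histories that realize different permutations. Some pair of states is then ordered in opposite ways. A common continuation moves this pair to states 1 and 2, after which the optimal bets differ. The $n!$ permutations therefore lead to distinct states of any belief automaton. ∎

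### Proof of Theorem 7

After a history $\eta$ and an action $a$, different observations correspond to disjoint sets of scenarios. By (A2), replacing the continuation after one observation by an optimal one cannot worsen a policy. Induction on $j$, with Proposition 6(1), proves the claims of optimality.

A *configuration* is a pair $\kappa=(s,b)$ with $s$ in the support of $b$. Let $F_j^\kappa$ be the act of $\delta_j^b$ started in $s$. For each pair $\tau$ of configurations whose acts differ, let $(q_\tau,\lambda_\tau)$ be their decisive atom. The *signature* at stage $j$ records:

- the pairs $\tau$ whose acts differ, with $\lambda_\tau$ and the preferred member;
- for any two such pairs $\tau,\tau'$, the map on comparator states induced by reading $(q_\tau,q_{\tau'})$.

There are finitely many possible signatures.

Consider two acts obtained by playing one action from a configuration and continuing with the policies $\delta_j$. After the first disturbance $x$, they continue as the acts of a known pair $\tau(x)$ of configurations. By (R1), their decisive atom, if they have one, is among the atoms $(xq_{\tau(x)},\lambda_{\tau(x)})$. The signature determines which one it is, and which act attains it.

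Together with a belief $b$, the signature also determines the comparison of such atoms after leaders are prefixed to them. By the proof of Proposition 6(1), it therefore determines $A_{j+1}(b)$.

The decisive words at stage $j+1$ have the form $xq_\tau$. The map induced by $(xq_\tau,x'q_{\tau'})$ is the composition of one transition with a recorded map. So the next signature is a computable function of the current one. It suffices to iterate until a signature repeats. ∎

### Proof of Theorem 8

By (2), the dated order on atoms of all lengths has two properties.

- **(I1)** Adding a common first letter preserves comparisons, and $(w,\lambda)\rhd(xw,\lambda)$.
- **(I2)** If $|p|=|p'|$, the comparison of $(pq,\lambda)$ with $(p'q',\lambda')$ depends on $p,p'$ only through $c(p,p')$.

For (I2), take the first entry at which either the prefixes differ or the atoms $(q,\lambda),(q',\lambda')$ differ. If the atoms differ there, they decide the comparison. Otherwise the prefixes do.

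Consequently, the proofs of coherence and refinement in Proposition 4 give part 1. Proposition 6(1) also holds for infinite policies, with the same proof, using (I2) to compare the candidates. Algorithm 1 is therefore well defined.

**Optimality.** Order the integer-valued functions on atoms by their sign at the most important atom where they are nonzero. This gives an ordered abelian group. Suppose a family of nonnegative elements has only finitely many nonzero members at each atom. Its sum is then nonnegative, and is positive if some member is positive. To see this, look at the most important atom at which any member is nonzero.

Let $V(\eta,\delta)$ be the indicator function of the atoms $(pq,\lambda)$, with $p\in C(\eta)$, that are attained when $\delta$ is followed after $\eta$. For a rule $\sigma$, put

$$\Gamma(\eta,a)=V(\eta,a\sigma)-V(\eta,\sigma).$$

This function vanishes on atoms no longer than the scenarios of $C(\eta)$, and its sign depends only on $b(\eta)$ and $a$. For every policy $\delta$,

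$$V(\eta,\delta)-V(\eta,\sigma)=\sum_{\eta'}\Gamma(\eta',\delta(\eta')),\tag{4}$$

where $\eta'$ ranges over the histories reached from $\eta$ under $\delta$, including $\eta$, and $\delta(\eta')$ is the action chosen there. Indeed, the terms of the first $t$ steps telescope to the gain from following $\delta$ for $t$ steps and $\sigma$ afterwards. At each atom this gain equals the left side once $t$ is large.

By (4), each change from $\sigma$ to $\sigma'$ weakly increases $V(\eta,\cdot)$ at every history and strictly increases it at some history. No rule is repeated, so the algorithm stops. For the final rule $\sigma^*$, all the $\Gamma(\eta,a)$ are nonpositive. By (4), $\sigma^*$ is optimal after every history.

**Number of iterations.** Define the nonnegative elements

$$\Delta_\sigma(\eta)=V(\eta,\sigma^*)-V(\eta,\sigma),\qquad R(\eta,a)=V(\eta,\sigma^*)-V(\eta,a\sigma^*).$$

For $a=\sigma(b(\eta))$ we have

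$$\Delta_\sigma(\eta)=R(\eta,a)+\sum_o\Delta_\sigma(\eta ao).\tag{5}$$

Let $\sigma$ be a rule of the run other than the last, so that some $\Delta_\sigma(\eta)$ is nonzero. Let $\omega$ be the most important atom at which any $\Delta_\sigma(\eta)$ is nonzero. A history whose function is nonzero at $\omega$ is no longer than the scenario of $\omega$. Choose a longest such history $\eta$, and put $b=b(\eta)$, $a=\sigma(b)$ and $a^*=\sigma^*(b)$.

For every proper extension $\eta'$ of $\eta$, the function $\Delta_\sigma(\eta')$ vanishes at $\omega$ and at all more important atoms. By (5), $R(\eta,a)$ is positive at $\omega$ and vanishes at all more important atoms. The next rule $\sigma'$ satisfies

$$V(\eta,\sigma')\ge V(\eta,\sigma'(b)\sigma)\ge V(\eta,a^*\sigma).$$

Every rule $\sigma''$ that comes after $\sigma$ therefore satisfies

$$\Delta_{\sigma''}(\eta)\le\Delta_{\sigma'}(\eta)\le\sum_o\Delta_\sigma(\eta a^*o)<R(\eta,a).$$

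By (5) applied to $\sigma''$, this forces $\sigma''(b)\ne a$. Each change thus discards forever a pair $(b,a)$ that was in use, and there are at most $|B||A|$ changes.

**Cost of an iteration.** Under a rule $\sigma$, each disturbance maps a configuration to a configuration. By (I1), the decisive atom of a pair of configurations is the most important of the following atoms:

- the atoms $(\varepsilon,\lambda)$ that separate the utilities of their states;
- the atoms $(xq,\lambda)$, where $(q,\lambda)$ is decisive for the pair reached under $x$.

A decisive word never visits a pair twice. Otherwise, deleting the cycle would give a more important separating atom, again by (I1). Hence $(n|B|)^2$ rounds of this recurrence compute all decisive atoms, and their keys have polynomially many bits.

One further step gives the decisive atom of $a\sigma$ and $a'\sigma$ from each state in the support of $b$. Property (I2) then compares the two policies at $b$. All of this, like the construction of $B$, takes time polynomial in $|B|$ and the size of the POMDP. ∎

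### Proof of Proposition 9

Fix $x\in\Sigma$. The states are *idle* (initial), *ready*, *goal* and *sink*, and only *goal* has utility 1. Under the action *wait*, *idle* stays *idle* on $x$ and becomes *ready* on any other disturbance, while *ready* stays *ready*. The action *stop* leads from *ready* to *goal*. All other transitions lead to *sink*.

Let $F_t$ be the act of the policy that waits $t$ times and then stops. It equals 1 exactly on the words of length $t+1$ that do not begin with $x^t$. Never stopping gives the same act as $F_0$, so every policy induces some $F_t$.

Both $F_t$ and $F_{t+1}$ vanish on $x^{t+1}\Sigma$. Change both to 1 on this set, which by (A2) preserves their comparison. The modified $F_{t+1}$ equals 1 on all words of length $t+2$, so its pessimistic utility is 1. The modified $F_t$ vanishes along the infinite scenario $x^tyxx\cdots$, for any $y\ne x$. This scenario has positive possibility, so the pessimistic utility of that act is less than 1.

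Hence $F_{t+1}\succ F_t$ for every $t$, and no policy is optimal. ∎

## References

[1] L.J. Savage, The Foundations of Statistics, Wiley, 1954.

[2] M.L. Puterman, Markov Decision Processes, Wiley, 1994.

[3] D. Dubois, H. Prade, Possibility theory as a basis for qualitative decision theory, in: Proceedings of IJCAI, 1995.

[4] R. Sabbadin, H. Fargier, J. Lang, Towards qualitative approaches to multi-stage decision making, Int. J. Approx. Reason. 19 (1998) 441–471.

[5] A. Condon, R.J. Lipton, On the complexity of space bounded interactive proofs, in: Proceedings of FOCS, 1989, pp. 462–467.

[6] O. Madani, S. Hanks, A. Condon, On the undecidability of probabilistic planning and related stochastic optimization problems, Artif. Intell. 147 (2003) 5–34.

[7] R. Sabbadin, A possibilistic model for qualitative sequential decision problems under uncertainty in partially observable environments, in: Proceedings of UAI, 1999, pp. 567–574.

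[8] N. Drougard, F. Teichteil-Königsbuch, J.-L. Farges, D. Dubois, Qualitative possibilistic mixed-observable MDPs, in: Proceedings of UAI, 2013, pp. 192–201.

[9] H. Fargier, R. Sabbadin, Qualitative decision under uncertainty: back to expected utility, Artif. Intell. 164 (2005) 245–280.

[10] S. Benferhat, D. Dubois, H. Prade, Possibilistic and standard probabilistic semantics of conditional knowledge bases, J. Log. Comput. 9 (1999) 873–895.

[11] P. Snow, Diverse confidence levels in a probabilistic semantics for conditional logics, Artif. Intell. 113 (1999) 269–279.

[12] N. Ben Amor, Z. El Khalfi, H. Fargier, R. Sabbadin, Lexicographic refinements in possibilistic decision trees and finite-horizon Markov decision processes, Fuzzy Sets Syst. 366 (2019) 85–109.

[13] N. Ben Amor, Z. El Khalfi, H. Fargier, R. Sabbadin, Lexicographic refinements in stationary possibilistic Markov decision processes, Int. J. Approx. Reason. 103 (2018) 343–363.

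[14] P. Weng, Qualitative decision making under possibilistic uncertainty: toward more discriminating criteria, in: Proceedings of UAI, 2005, pp. 615–622.

[15] B. Bonet, J. Pearl, Qualitative MDPs and POMDPs: an order-of-magnitude approximation, in: Proceedings of UAI, 2002.

[16] R. Brenguier, A. Pauly, J.-F. Raskin, O. Sankur, Admissibility in games with imperfect information, in: Proceedings of CONCUR, 2017.

[17] D.E. Muller, P.E. Schupp, Simulating alternating tree automata by nondeterministic automata: new results and new proofs of the theorems of Rabin, McNaughton and Safra, Theor. Comput. Sci. 141 (1995) 69–107.

[18] U. Boker, T.A. Henzinger, Exact and approximate determinization of discounted-sum automata, Log. Methods Comput. Sci. 10 (1) (2014).

[19] S. Bansal, S. Chaudhuri, M.Y. Vardi, Comparator automata in quantitative verification, in: Proceedings of FoSSaCS, 2018.

[20] Y. Ye, The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate, Math. Oper. Res. 36 (2011) 593–603.

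[21] T.D. Hansen, P.B. Miltersen, U. Zwick, Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor, J. ACM 60 (1) (2013).

[22] J. von Neumann, Various techniques used in connection with random digits, Natl. Bur. Stand. Appl. Math. Ser. 12 (1951) 36–38.

[23] S. Akiyama, V. Komornik, Discrete spectra and Pisot numbers, J. Number Theory 133 (2013) 375–390.

[24] D. Berend, C. Frougny, Computability by finite automata and Pisot bases, Math. Syst. Theory 27 (1994) 275–282.
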